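# Fair Max-Min Diversification, One Point at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair Max-Min diversification, the $n$ points of a metric space are split into $m$ groups, and one must choose $k_i$ points of group $i$ so that the closest chosen pair is as far apart as possible. The main result of Addanki, McGregor, Meliou and Moumoulidou [ICDT 2022] for general metrics consists of two approximation theorems. We give simpler, self-contained proofs of both, each in a stronger form.

1. Their $6$-approximation with $(1-\epsilon)$ fairness comes from randomized rounding of a linear program. Under the same hypothesis, we obtain factor $4$ by a deterministic local search that inserts one point at a time. The proof uses averaging and the AM–GM inequality, with no linear programming or probability.
2. Their $(m+1)$-approximation with perfect fairness builds a family of clusters and then solves a flow problem. We build a cluster only when one is needed. This reduces the fairness analysis to a single count and saves a factor $m^2$ in the running time.

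## 1 Introduction

Max-Min diversification asks for $k$ points of a metric space whose smallest pairwise distance is as large as possible. In the fair version, due to Moumoulidou et al. [11], every point belongs to one of $m$ groups, and every group has a quota. For example, a survey may need well-separated sampling sites with a prescribed number in each habitat. The quotas make the problem difficult because a point chosen for one group can rule out the only useful point of another.

This paper revisits the guarantees of Addanki et al. [1] for general metrics. We first describe the known proofs and then explain what ours remove.

### 1.1 Related Work

For one group, a greedy algorithm achieves factor $2$, which is optimal unless P = NP [12]. For $m$ groups, Moumoulidou et al. [11] obtained factor $3m-1$. Addanki et al. [1] improved on this in two ways, which we cite by their arXiv numbering.

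Their Theorem 1 gives factor $6$ with at least $(1-\epsilon)k_i$ points from each group, provided that $k_i\ge 3\epsilon^{-2}\ln(2m)$. The proof solves a linear program (LP) and analyzes a rounding by random ordering. It then redistributes the fractional solution to make the choices within a group independent, and applies a Chernoff bound. Their Theorem 2 gives factor $(m+1)(1+\epsilon)$ with every quota met, by clustering and maximum flow. Both algorithms take time polynomial in $m$.

Kurkure et al. [8] accelerated the LP approach in Euclidean space, and Adriaens and Tatti [2] improved the factor $m+1$ asymptotically when $k\le m$. Three recent papers are closest to ours.

* Mestre, Trinh and Wirth [10] obtain factor $2$ with $(1-\epsilon)$ fairness when $k_i\ge4\epsilon^{-2}\ln(2m)$. Their factor is better than ours and their hypothesis is slightly stronger. They solve the same LP, round it randomly, and derive a tail bound by induction on a moment generating function. They also obtain factor $4$ with perfect fairness in time exponential in $k$.
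* Mahabadi, Narayanan and Sivashankar [9] obtain factor $6$ with perfect fairness in time $2^{O(m2^m)}\mathrm{poly}(n)$. Their local search inserts up to $2^{m-1}$ points at once.
* Ansari et al. [3] obtain factor $4$ with perfect fairness for constant $m$. They search exhaustively for exchanges that insert up to $(2m+1)^m$ points, a bound derived from the Steinitz lemma.

### 1.2 Our Results

1. **Approximate fairness.** Section 3.1 proves Theorem 1 of [1] with factor $4$ in place of $6$, deterministically and for every $m$.

   The two-radius conflict rule we use, its geometric properties, and the summation over an optimal solution appear in Ansari et al. [3, Lemmas 7–9]. The new ingredient is a weighting of the groups' deficits under which a *single* insertion always makes progress. It replaces the LP, rounding and concentration steps of [1, 10], and it avoids the large exchanges of [3, 9]. Steering local search by an auxiliary potential is the non-oblivious method of [5, 6].

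2. **Perfect fairness.** Section 3.2 proves Theorem 2 of [1] with $m$ in place of $m^3$ in the running time.

   This is a smaller change. We keep the rule of [1] for growing one cluster. Changing representatives along a path of groups is the usual augmenting step, used for fair $k$-center in [7]; Wang et al. [13] apply augmentation to the present problem on a fixed clustering. We let the search for a path decide where the next cluster starts. This removes the cap on clusters per group, the distinction between critical and non-critical groups, and the separate flow computation.

No cited result is used in either proof. We do not treat the other results of [1]: the lemma on fairness in expectation, which our proofs do not need, and the hardness, Euclidean, streaming and distributed results.

## 2 Background and Preliminaries

Let $(\mathcal X,d)$ be a metric space on $n$ points, partitioned into groups $\mathcal X_1,\dots,\mathcal X_m$. The *diversity* $\operatorname{div}(S)$ of a set $S$ is the least distance between two distinct points of $S$, or $\infty$ if $|S|\le1$.

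**Definition 1 (Fair Max-Min).** Given integer quotas $0\le k_i\le|\mathcal X_i|$ with sum $k\ge2$, maximize $\operatorname{div}(S)$ over all $S\subseteq \mathcal X$ with $|S\cap\mathcal X_i|=k_i$ for every $i$.

We fix an optimal solution $S^*$, call its members *optimal points*, and write $\ell^*=\operatorname{div}(S^*)$. A set $S$ is an *$\alpha$-approximation* if $\operatorname{div}(S)\ge\ell^*/\alpha$. It has *$(1-\epsilon)$ fairness* if $|S\cap\mathcal X_i|\ge(1-\epsilon)k_i$ for all $i$, and *perfect fairness* if it meets every quota. Throughout, $0<\epsilon<1$.

## 3 General Metrics

Both algorithms receive a guess $\gamma>0$ for $\ell^*$ and either return a set or abort. In each case the main task is to show that the algorithm cannot abort when $\gamma\le\ell^*$.

### 3.1 4-Approx with $(1-\epsilon)$ Fairness

In this subsection we assume that $k_i\ge3\epsilon^{-2}\ln(2m)$ for every $i$.

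**Overview of Fair-Insert.** Two points *conflict* if their distance is less than $\gamma/4$, or if they are in the same group and their distance is less than $\gamma/2$. In particular, every point conflicts with itself. The algorithm maintains a set $S$ in which no two distinct points conflict. Let $C(p)$ be the set of points of $S$ that conflict with $p$, and let $t_i=k_i-|S\cap\mathcal X_i|$ be the *deficit* of group $i$.

A step inserts a point $p$ and evicts $C(p)$. To decide whether a step is worthwhile, we assign a weight $w_i(t)$ to lowering the deficit of group $i$ from $t$ to $t-1$. For $p\in\mathcal X_i$, define

$$
\operatorname{gain}(p)=w_i(t_i)-\sum_{j=1}^m|C(p)\cap\mathcal X_j|\;w_j(t_j+1).
$$

> **Algorithm 1: Fair-Insert**
>
> Start with $S=\emptyset$. While some group has $t_i>\epsilon k_i$:
>
> 1. Find $p\in\mathcal X$ with $\operatorname{gain}(p)\ge1/k$. Abort if there is none.
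> 2. Replace $S$ by $(S\setminus C(p))\cup\{p\}$.
>
> Return $S$.

**The weights.** When we sum the gains of the optimal points, a group with deficit $t$ will contribute at least

$$
g_i(t)=k_i\,w_i(t)-(k_i-t)\,w_i(t+1).
$$

(This is the Stein–Chen operator of the Poisson distribution [4], written in terms of the deficit.) We want one group with a large deficit to outweigh all the others. The choice $w_i(t)=t/k_i$ gives $g_i(t)=t(t+1)/k_i-1$, which suffices when $k_i\ge(m+1)\epsilon^{-2}$. To make the dependence on $m$ logarithmic, we let the weights grow faster:

$$
w_i(t)=\min\Big\{\frac{t}{k_i}\,q_i^{\,t^2-1},\ \epsilon m\Big\},
\qquad\text{where } q_i=\Big(1-\frac1{3k_i}\Big)^{-1}.
$$

Note that $w_i$ is nondecreasing, $w_i(0)=0$, and $e^{1/(3k_i)}\le q_i\le2$.

**Lemma 1.** *For every integer $0\le t\le k_i$ we have $g_i(t)\ge-1$. If $t>\epsilon k_i$, then $g_i(t)\ge m$.*

*Proof.* If $w_i(t)=\epsilon m$, then $w_i(t+1)=\epsilon m$ as well, so $g_i(t)=t\epsilon m\ge0$. This case includes every $t>\epsilon k_i$, because for such $t$,

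$$
\frac t{k_i}\,q_i^{\,t^2-1}\ \ge\ \frac\epsilon2\,e^{\epsilon^2k_i/3}\ \ge\ \epsilon m .
$$

For these $t$ we therefore have $g_i(t)\ge\epsilon^2k_im\ge m$.

Otherwise $k_iw_i(t)=t\,q_i^{\,t^2-1}$. Bernoulli's inequality gives $1-t/k_i\le q_i^{-3t}$, so

$$
(k_i-t)\,w_i(t+1)\ \le\ \Big(1-\frac t{k_i}\Big)(t+1)\,q_i^{\,t^2+2t}\ \le\ (t+1)\,q_i^{\,t^2-t}\ \le\ t\,q_i^{\,t^2-1}+1 .
$$

The last step is AM–GM for $t$ copies of $q_i^{\,t^2-1}$ and one copy of $1$. Hence $g_i(t)\ge-1$. ∎

**Theorem 1.** *If $k_i\ge3\epsilon^{-2}\ln(2m)$ for every $i$, then a $4$-approximation with $(1-\epsilon)$ fairness can be found deterministically in polynomial time, with $m$ part of the input.*

*Proof.* We show that Fair-Insert stops quickly for every guess, and that it does not abort when $\gamma\le\ell^*$.

*Termination.* Suppose that $p\in\mathcal X_i$ is inserted. Its gain is positive, so $t_i\ge1$. Also $C(p)$ contains no point of $\mathcal X_i$, since such a point would cost $w_i(t_i+1)\ge w_i(t_i)$. For $j\ne i$, the set $C(p)$ contains at most one point of $\mathcal X_j$: two such points would both be closer than $\gamma/4$ to $p$, and so would conflict with each other.

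Thus $t_i$ falls by one, every other deficit rises by at most one, and no deficit becomes negative. It follows that the potential

$$
\Phi=\sum_{j=1}^m\big(w_j(1)+\dots+w_j(t_j)\big)
$$

falls by exactly $\operatorname{gain}(p)\ge1/k$. Since $0\le\Phi\le\epsilon mk$, there are at most $\epsilon mk^2$ insertions.

*No abort.* Suppose that $\gamma\le\ell^*$ and that some group has $t_i>\epsilon k_i$. Conflicting points are less than $\gamma/2$ apart, so each point of $S$ conflicts with at most one optimal point. Group $j$ contains $k_j$ optimal points and $k_j-t_j$ points of $S$. By Lemma 1,

$$
\sum_{p\in S^*}\operatorname{gain}(p)\ \ge\ \sum_{j=1}^m g_j(t_j)\ \ge\ m-(m-1)\ =\ 1 .
$$

One of the $k$ optimal points therefore has gain at least $1/k$.

*Choosing the guess.* Any returned set has $(1-\epsilon)$ fairness and diversity at least $\gamma/4$. Try every pairwise distance as $\gamma$ and keep the output of the largest successful guess. That guess is at least $\ell^*$, because $\ell^*$ is itself a pairwise distance. Each iteration takes $O(nk)$ arithmetic operations, and the weights are rationals of polynomial bit length, so the total time is polynomial. ∎

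### 3.2 $(m+1)$-Approx with Perfect Fairness

**Overview of Fair-Grow.** Put $r=\gamma/(m+1)$. The algorithm maintains a set $R$ of remaining points and a family of clusters. Each cluster has one *representative*, and $S$ is the set of representatives.

To *grow a cluster* from $p\in R$, start with $D=\{p\}$. As long as some $x\in R$ has $d(x,D)<r$ and belongs to a group missing from $D$, add one such $x$ to $D$. Then *delete* from $R$ every $x$ with $d(x,D)<r$, including the points of $D$.

The *group graph* has vertex set $\{1,\dots,m\}$. It has an arc $i\to j$ whenever some cluster contains a point of $\mathcal X_i$ and has its representative in $\mathcal X_j$. To *switch* the arc, choose one such cluster and make its point of $\mathcal X_i$ the representative.

> **Algorithm 2: Fair-Grow**
>
> Start with $R=\mathcal X$ and no clusters. While some group $a$ has $|S\cap\mathcal X_a|<k_a$:
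>
> 1. Find $p\in R$ whose group $b$ is reachable from $a$ in the group graph, allowing $b=a$. Abort if there is none.
> 2. Switch the arcs of a simple path from $a$ to $b$.
> 3. Grow a cluster from $p$, with representative $p$.
>
> Return $S$.

The arcs of a simple path have distinct heads, so they come from distinct clusters and can be switched simultaneously. Steps 2 and 3 together give group $a$ one more representative and leave the other counts unchanged. Hence no quota is ever exceeded, and a run that does not abort reaches perfect fairness after $k$ rounds.

**Lemma 2.** *If $\gamma\le\ell^*$, then Fair-Grow does not abort.*

*Proof.* A cluster $D$ has at most $m$ points and is connected by steps shorter than $r$. Any two points that it deletes are thus joined by at most $m+1$ such steps, and are less than $\gamma$ apart. So $D$ deletes at most one optimal point. Moreover, $D$ meets the group of every point that it deletes, since otherwise it would have kept growing.

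At Step 1, let $Y$ be the union of the groups reachable from $a$. A cluster that has deleted a point of $Y$ meets $Y$. No arc leaves the reachable groups, so the representative of that cluster lies in $Y$. Consequently at most $|S\cap Y|$ optimal points of $Y$ have been deleted. But $|S\cap Y|<|S^*\cap Y|$, because group $a$ is below its quota and no group is above. Some point of $Y$ therefore remains in $R$. ∎

Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in $\mathcal X$.

**Theorem 2.** *An $(m+1)(1+\epsilon)$-approximation with perfect fairness can be found deterministically in time $O(nkm\,\epsilon^{-1}\log(2\Delta))$. Under the assumption $\Delta=\mathrm{poly}(n)$ made in [1], this is $O(nkm\,\epsilon^{-1}\log n)$.*

*Proof.* The deletion rule keeps different clusters at least $r$ apart, so any returned set has diversity at least $\gamma/(m+1)$.

Fix a point $x_0$ and start with $\gamma=2\max_x d(x_0,x)$, which lies between the diameter and twice the diameter. Divide $\gamma$ by $1+\epsilon$ after each abort. By Lemma 2, the first successful guess is at least $\ell^*/(1+\epsilon)$, and it is reached within $O(\epsilon^{-1}\log(2\Delta))$ runs.

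A run has at most $k$ rounds. In each round, building and searching the group graph takes $O(km)$ time, and finding $p$ takes $O(n)$. Growing a cluster takes $O(nm)$: after each of at most $m$ additions, one scan of $R$ updates the distances to $D$ and finds the next point. Since $k\le n$, a run takes $O(nkm)$ time. ∎

## 4 Conclusion

Both general-metric theorems of Addanki et al. follow from charging each chosen point or cluster to at most one optimal point. For approximate fairness, a suitable weighting of the deficits turns this charge into an improving insertion, so no relaxation or rounding is needed.

We leave open whether an equally direct argument reaches the factor $2$ of Mestre et al. [10]. To our knowledge, it also remains open whether a perfectly fair constant-factor approximation can be found in time polynomial in both $n$ and $m$.
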